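# Multiple counting of non-adapted costs in discrete-time risk-aware optimal switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-aware optimal switching with non-adapted costs ranks strategies by an aggregated (nested) risk mapping. For mappings generated by a law-invariant convex risk measure, we ask how large the aggregated risk of non-negative costs can be when their total never exceeds $c$. For coherent risk measures we find the exact infinite-horizon answer for each observation delay $d\ge2$: it is either infinite or geometric in $d$. With unrestricted delay and horizon $T$ it is of order $c(1+\sigma^2T)$, where $\sigma$ is a Hellinger radius of the coherent risk measure, and a version of this estimate holds in the convex case. We also find the exact infinite-horizon answer for utility-based risk measures whose loss function is differentiable, strictly convex at the origin and has a log-concave derivative. For entropic risk with parameter $\theta$ and any delay $d\ge 2$, it is finite if and only if $\theta c<\log 2$.

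**MSC2020 Classification:** 60G40, 60G42, 91G70, 93E20.

**JEL Classification:** C61, D81.

## 1 Introduction

### 1.1 Multiple counting of non-adapted costs

Martyr, Moriarty and Perninge [13] solve optimal switching problems in which a cost need not be observed when it is incurred. A sequence of costs $W_0,\dots,W_T$ is assessed by its aggregated risk

$$\rho_{0,T}(W)=\rho_0\big(W_0+\rho_1(W_1+\cdots+\rho_T(W_T)\cdots)\big),$$

where $\rho_t$ measures risk given the information available at time $t$. If every cost is observed within one period, this quantity depends only on the total cost and cannot exceed the largest possible total.

Longer delays change this. Toss a fair coin once per period, charge one unit at the first head, and report each toss two periods late. The total cost never exceeds one. Yet if $\rho_t$ is the conditional average value-at-risk with tail probability $1/4$, the aggregated risk is $T+1$ (see Section 5). At each date the decision maker fears that the loss is occurring now, and that it did not occur a period ago. The same loss is therefore counted in every period.

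This paper asks how many times a loss can be counted, and how the answer depends on the risk measure, the delay and the horizon. The answer is also the most that an optimal switching strategy will pay for certain in order to avoid costs with a given bounded total (Proposition 2.2).

### 1.2 Setup and related work

Fix a law-invariant convex risk measure $R$, with larger outcomes being worse. A *model* is a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $\mathbb G=\{\mathcal G_t\}_{t\ge0}$ in which $\mathcal G_0$ is trivial. In any model, $\rho_t(X)$ denotes $R$ applied to the conditional law of $X$ given $\mathcal G_t$. See [3, 18] for background on compositions of such mappings.

A *stream* is a sequence $W=(W_t)_{t\ge0}$ of bounded non-negative random variables. It has *budget* $c>0$ if $\sum_tW_t\le c$. It has *delay* $d$ if each $W_t$ is $\mathcal G_{t+d}$-measurable. The case $d=\infty$ imposes no condition, and so covers missing observations. We study

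$$\Phi_{d,T}(c):=\sup\rho_{0,T}(W),\qquad \Phi_d(c):=\sup_T\Phi_{d,T}(c),$$

where the first supremum is over all models and all streams with budget $c$ and delay $d$. For $d\le1$ both quantities equal $c$. For longer delays we prove three main results.

1. **Unrestricted delay** (Theorem 2.5). Let $\alpha$ be the penalty function of $R$, and put $\Gamma(c)=\sup_Z\{c\operatorname{Var}\sqrt Z-\alpha(Z)\}$, the supremum being over probability densities. Then
$$c+T\,\Gamma(c/2)\le\Phi_{\infty,T}(c)\le4c+(T+1)\,\Gamma(12c).$$
In particular, the growth in $T$ is linear for every coherent $R$ other than the expectation.

2. **Coherent risk measures** (Theorem 3.3). For $2\le d<\infty$,
$$\Phi_d(c)=\Lambda\,m^{1-d}\,c,$$
which is read as $\infty$ if $\Lambda=\infty$. Here $\Lambda$ is the supremum of $\operatorname{ess\,sup}Z/\operatorname{ess\,inf}Z$, and $m$ is the infimum of $\operatorname{ess\,inf}Z$, over the dual densities $Z$ of $R$.

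3. **Utility-based risk measures** (Theorem 3.6). Let $R$ be the shortfall risk or the optimised certainty equivalent of a differentiable loss function $\ell$, with $\ell(0)=0$, $\ell(x)>x$ for $x\neq0$, and $\ell'$ log-concave. Then for all $2\le d\le\infty$,
$$\Phi_d(c)=\inf\{x\ge0:\ell(c)+\ell(-x)\le0\}.$$

We do not claim that the numerical constants in the first result are optimal. For finite $d\ge2$ and convex risk measures outside these two classes, we do not determine $\Phi_d$.

To our knowledge the quantities $\Phi_{d,T}$ have not been studied before. The infinite-horizon theory of [13] rests on the estimate $\rho_{0,T}(W)\le\sum_t\|W_t\|_\infty$, which gives $(T+1)c$ here, and Section 4 of that paper shows that a delay can alter the optimal decision. Bounds comparing nested and static risk appear in [9, 21]. They concern observed costs, for which multiple counting cannot occur. Çavuş and Ruszczyński [6] show that a transient Markov chain can have infinite nested risk, but their total cost is unbounded. Hansen and Sargent [8] study entropic recursions in which beliefs about a hidden state are distorted afresh at each date.

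Several classical ideas are used. For entropic risk, the upper bound in the third result is a discrete form of Khas'minskii's lemma [11]. The first result combines Spitzer's combinatorial lemma [19] with the square-root argument from the martingale proof of Kakutani's theorem [20]. It places the loss at the time when a likelihood ratio is largest; see [2, 14] for such random times.

Section 2 treats the finite horizon and Section 3 the infinite horizon. Two examples follow. Section 4 solves the entropic case for every horizon, and Section 5 finds the exact growth rate for the entropic value-at-risk. Standard facts about risk mappings are collected in the appendix.

## 2 Finite-horizon bounds under general filtration

We use the following notation and conventions.

- $R$ is defined on the laws of bounded random variables. On an atomless space it is monotone, convex and translation invariant, with $R(0)=0$. It is *coherent* if it is also positively homogeneous.
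- A *density* is a random variable $Z\ge0$ with mean one. Writing $q_X$ for the quantile function of $X$, its *penalty* is
$$\alpha(Z):=\sup_{X\text{ bounded}}\Big\{\int_0^1q_Zq_X\,du-R(X)\Big\}\in[0,\infty].$$
- $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal G_t]$, and $\alpha_t(Z)$ is $\alpha$ applied to the conditional law of $Z$ given $\mathcal G_t$.
- Given a stream $W$ and a horizon $T$, we put $V_{T+1}:=0$ and $V_t:=\rho_t(W_t+V_{t+1})$. We also write $\rho_{t,T}(W)$ for $V_t$.
- Relations between random variables hold almost surely.

**Remark 2.1.** If $d\le1$ then $\sum_{s<t}W_s$ is $\mathcal G_t$-measurable, and backward induction gives $V_t\le c-\sum_{s<t}W_s$. The stream $(c,0,0,\dots)$ attains this bound, so $\Phi_{d,T}(c)=c$.

### 2.1 Relation to optimal switching

A switching problem consists of a finite set $\mathcal I$ of modes, an initial mode $\xi_{-1}$ and bounded costs $\tilde g_{i,j}(t)$, which we take to be non-negative. A strategy is an adapted $\mathcal I$-valued sequence $\xi$. It generates the stream $W^\xi_t=\tilde g_{\xi_{t-1},\xi_t}(t)$, and it is optimal if it minimises $\rho_{0,T}(W^\xi)$. By [13, Section 2.1], the value processes satisfy

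$$V^i_t=\min_{j\in\mathcal I}\rho_t\big(\tilde g_{i,j}(t)+V^j_{t+1}\big),\qquad V^i_{T+1}=0.\tag{1}$$

**Proposition 2.2.** *Consider the switching problems with horizon $T$ whose costs have delay $d$ and in which some strategy has total cost at most $c$. In each of them, every optimal strategy has expected total cost at most $\Phi_{d,T}(c)$. For each $0\le x<\Phi_{d,T}(c)$ there is one with two modes in which every optimal strategy pays at least $x$ almost surely.*

*Proof.* Let $\xi^*$ be optimal and let $\xi$ have total cost at most $c$. Since $\rho_t\ge\mathbb E_t$,

$$\mathbb E\sum_{t\le T}W_t^{\xi^*}\le\rho_{0,T}(W^{\xi^*})\le\rho_{0,T}(W^\xi)\le\Phi_{d,T}(c).$$

For the second claim, choose a stream $W$ with budget $c$, delay $d$ and $\rho_{0,T}(W)>x$. Give mode 1 the running costs $W$ and mode 2 the running costs $(x,0,0,\dots)$. Let switching be free at time $0$ and cost $(T+1)c$ afterwards. By (1), $V^1_t=\rho_{t,T}(W)$ and $V^2_t=0$ for $t\ge1$. Every optimal strategy therefore selects mode 2 at time $0$. ∎

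### 2.2 Relation to maxima of likelihood ratios

A *scenario* is a sequence $(Z_t)_{t\ge0}$ of non-negative random variables such that $\mathbb E_tZ_t=1$ and each $\alpha_t(Z_t)$ is bounded. We do not require $Z_t$ to be $\mathcal G_{t+1}$-measurable. Define

$$D_{t+1}:=\mathbb E_{t+1}Z_t,\qquad L_0:=1,\qquad L_{t+1}:=L_tD_{t+1},$$

so that $L$ is a non-negative martingale. We may assume that each model carries a uniform random variable independent of the filtration and the stream, since adjoining one changes no conditional law.

**Lemma 2.3.** *For every stream,*

$$\rho_{0,T}(W)=\sup_{\text{scenarios}}\mathbb E\sum_{t=0}^TL_t\big(Z_tW_t-\alpha_t(Z_t)\big).$$

*Proof.* By Lemma A.1(i),

$$V_t\ge\mathbb E_t[Z_t(W_t+V_{t+1})]-\alpha_t(Z_t).$$

Multiply by $L_t$, take expectations, and note that $\mathbb E[L_tZ_tV_{t+1}]=\mathbb E[L_{t+1}V_{t+1}]$. Summing over $t$ shows that $V_0$ is at least the supremum. By Lemma A.1(ii), the $Z_t$ can be chosen so that each of these inequalities is tight to within $\varepsilon$. As $\mathbb EL_t=1$, the total error is then at most $(T+1)\varepsilon$. ∎

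Thus each cost $W_t$ is evaluated under its own density $L_tZ_t$. The worst stream spends the whole budget at the date when this density is largest.

**Corollary 2.4.** *With the supremum taken over all models and scenarios,*

$$\Phi_{\infty,T}(c)=\sup\mathbb E\Big[c\max_{0\le t\le T}L_tZ_t-\sum_{t=0}^TL_t\alpha_t(Z_t)\Big].$$

*Proof.* We have $\sum_{t\le T}L_tZ_tW_t\le c\max_{t\le T}L_tZ_t$. Equality holds for $W_t=c\mathbf 1_{\{\tau=t\}}$, where $\tau$ is the first maximising index. Now apply Lemma 2.3. ∎

### 2.3 Growth in the horizon

For a density $Z$, the variance $\operatorname{Var}\sqrt Z=1-(\mathbb E\sqrt Z)^2$ lies between one half of the squared Hellinger distance $\mathbb E(\sqrt Z-1)^2$ and that squared distance itself. Put

$$\Gamma(c):=\sup_Z\big\{c\operatorname{Var}\sqrt Z-\alpha(Z)\big\}\in[0,c].$$

If $R$ is coherent then $\alpha$ takes only the values $0$ and $\infty$, and we call $\mathcal Z:=\{Z:\alpha(Z)=0\}$ the *dual set* of $R$. In that case $\Gamma(c)=\sigma^2c$, where

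$$\sigma^2:=\sup_{Z\in\mathcal Z}\operatorname{Var}\sqrt Z.$$

This *Hellinger radius* $\sigma$ vanishes only when $R$ is the expectation.

**Theorem 2.5.** *For every law-invariant convex risk measure, every $c>0$ and every $T\ge0$,*

$$c+T\,\Gamma(c/2)\le\Phi_{\infty,T}(c)\le4c+(T+1)\,\Gamma(12c).$$

*If $R$ is coherent then*

$$c\big(1+\tfrac12\sigma^2T\big)\le\Phi_{\infty,T}(c)\le c\big(1+3\sigma\sqrt{T+1}\big)^2.$$

*Proof. Upper bounds:* Fix a scenario, and put

$$v_t:=1-(\mathbb E_t\sqrt{Z_t})^2,\qquad S^2:=\mathbb E\sum_{t=0}^TL_tv_t.$$

Jensen's inequality gives $\mathbb E_t\sqrt{Z_t}\le\mathbb E_t\sqrt{D_{t+1}}\le1$. Hence the conditional variance of $\sqrt{D_{t+1}}$ given $\mathcal G_t$ is at most $v_t$. Define

$$N_t:=\sum_{s<t}\sqrt{L_s}\big(\sqrt{D_{s+1}}-\mathbb E_s\sqrt{D_{s+1}}\big),\qquad J_t:=\sqrt{L_t}\big(\sqrt{Z_t}-\mathbb E_t\sqrt{Z_t}\big).$$

Then $N$ is a martingale with $\mathbb EN_T^2\le S^2$, and $\sum_{t\le T}\mathbb EJ_t^2=S^2$. Both conditional means are at most one, so $\sqrt{L_t}\le1+N_t$ and

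$$\sqrt{L_tZ_t}\le\sqrt{L_t}+J_t\le1+N_t+J_t.$$

Doob's inequality gives $\|\max_{t\le T}|N_t|\|_2\le2S$. Also $\|\max_{t\le T}|J_t|\|_2\le S$. Therefore

$$\mathbb E\max_{t\le T}L_tZ_t\le(1+3S)^2\le4+12S^2.$$

The expression in Corollary 2.4 is thus at most

$$4c+\mathbb E\sum_{t=0}^TL_t\big(12c\,v_t-\alpha_t(Z_t)\big)\le4c+(T+1)\Gamma(12c).$$

In the coherent case $v_t\le\sigma^2$, so $S\le\sigma\sqrt{T+1}$, which gives the second upper bound.

*Lower bounds:* Fix a density $Z$ with finite penalty, and put $\beta:=\mathbb E\sqrt Z$. Let $Z_0=1$, let $Z_1,Z_2,\dots$ be independent copies of $Z$, and let $\mathcal G_{t+1}=\sigma(Z_0,\dots,Z_t)$. Then $L_tZ_t=\Pi_t:=Z_1\cdots Z_t$, with $\Pi_0=1$. The expected total penalty is $T\alpha(Z)$. We claim that

$$u_n:=\mathbb E\max_{0\le t\le n}\Pi_t\ge1+n(1-\beta).\tag{2}$$

We use Spitzer's combinatorial lemma [19]. It states that, for real $x_1,\dots,x_n$ and a uniformly random permutation $\pi$, the random variables

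$$\max_{0\le k\le n}\sum_{i\le k}x_{\pi(i)}\qquad\text{and}\qquad\sum_{C\text{ a cycle of }\pi}\Big(\sum_{i\in C}x_i\Big)^+$$

have the same law. Apply this to $x_i=\log Z_i$, exponentiate, and average over $\pi$. The resulting identity extends by continuity to the case where some $Z_i$ vanish. Taking expectations gives

$$u_n=\frac1{n!}\sum_\pi\prod_{C\text{ a cycle of }\pi}e_{|C|},\qquad e_k:=\mathbb E\max(1,\Pi_k).$$

By the cycle index formula, $\sum_nu_ns^n=\exp(\sum_{k\ge1}e_ks^k/k)$ as formal power series. Now

$$e_k=2-\mathbb E\min(1,\Pi_k)\ge2-\mathbb E\sqrt{\Pi_k}=2-\beta^k,$$

and $u_n$ is non-decreasing in each $e_k$. Hence $u_n$ is at least the coefficient of $s^n$ in

$$\exp\Big(\sum_{k\ge1}(2-\beta^k)\frac{s^k}k\Big)=\frac{1-\beta s}{(1-s)^2}.$$

That coefficient is $1+n(1-\beta)$, which proves (2). Since $1-\beta\ge\frac12\operatorname{Var}\sqrt Z$, Corollary 2.4 gives

$$\Phi_{\infty,T}(c)\ge c+T\big(\tfrac c2\operatorname{Var}\sqrt Z-\alpha(Z)\big).$$

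Taking the supremum over $Z$ proves both lower bounds. ∎

## 3 Infinite-horizon bounds under delayed observation

Since costs are non-negative, $\rho_{0,T}(W)$ is non-decreasing in $T$. Its limit $\varrho_0(W)\in[0,\infty]$ is the infinite-horizon aggregated risk of [13]. The quantity $\Phi_d(c)$ is the supremum of $\varrho_0(W)$ over streams with budget $c$ and delay $d$.

For unrestricted delay, Theorem 2.5 locates the budget at which this supremum becomes infinite, up to a universal factor.

**Corollary 3.1.** *Let $\kappa\in[0,\infty]$ be the infimum of $\alpha(Z)/\operatorname{Var}\sqrt Z$ over non-constant densities. Then $\Phi_\infty(c)\le4c$ if $c\le\kappa/12$, and $\Phi_\infty(c)=\infty$ if $c>2\kappa$.*

*Proof.* We have $\Gamma(x)=0$ for $0<x\le\kappa$ and $\Gamma(x)>0$ for $x>\kappa$. ∎

### 3.1 A restart inequality

The exact lower bounds in this section come from one construction. We risk the whole budget at time $0$, and start again if the loss turns out not to have occurred.

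**Lemma 3.2.** *Let $2\le d<\infty$, and suppose that $\Phi:=\Phi_d(c)$ is finite. Then in every model and for every $B\in\mathcal G_d$,*

$$\rho_0\big(c\mathbf 1_B+\rho_1\circ\cdots\circ\rho_{d-1}(-\Phi\mathbf 1_B)\big)\le0.$$

*Proof.* Take a second model, with filtration $\mathbb G'$, carrying a stream $W'$ with budget $c$ and delay $d$. Let $x$ be its aggregated risk over a horizon $T$. On the product space use the filtration $\mathcal G_{t\wedge d}\otimes\mathcal G'_{(t-d)^+}$ and the stream

$$W_0=c\mathbf 1_B,\qquad W_1=\dots=W_{d-1}=0,\qquad W_{d+t}=\mathbf 1_{B^c}W'_t\quad(t\ge0).$$

This stream has budget $c$ and delay $d$. By independence, $\rho_{d,d+T}(W)=x-x\mathbf 1_B$. Hence

$$x+\rho_0\big(c\mathbf 1_B+\rho_1\circ\cdots\circ\rho_{d-1}(-x\mathbf 1_B)\big)=\rho_{0,d+T}(W)\le\Phi.$$

Let $x$ approach $\Phi$, and use the fact that each $\rho_t$ is 1-Lipschitz in the supremum norm. ∎

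### 3.2 Coherent risk measures

For a coherent $R$ with dual set $\mathcal Z$, define

$$m:=\inf_{Z\in\mathcal Z}\operatorname{ess\,inf}Z,\qquad M:=\sup_{Z\in\mathcal Z}\operatorname{ess\,sup}Z,\qquad\Lambda:=\sup_{Z\in\mathcal Z}\frac{\operatorname{ess\,sup}Z}{\operatorname{ess\,inf}Z}.$$

Then $\max(M,1/m)\le\Lambda\le M/m$, and $m<1$ unless $R$ is the expectation.

Given a stream $W$ with finite delay $d$, let $\bar W:=(0,\dots,0,W_0,W_1,\dots)$, with $d$ initial zeros. This adapted stream enters each cost $d$ periods late, when it is known. The next theorem also compares these two ways of dating the costs.

**Theorem 3.3.** *Let $R$ be coherent and let $2\le d<\infty$. If $\Lambda=\infty$ then $\Phi_d(c)=\infty$. If $\Lambda<\infty$ then*

$$\Phi_d(c)=\Lambda\,m^{1-d}\,c,$$

*and every stream with delay $d$ satisfies*

$$M^{1-d}\,\varrho_0(\bar W)\le\varrho_0(W)\le\Lambda\,m^{1-d}\,\varrho_0(\bar W).\tag{3}$$

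*For each such $R$, neither constant in (3) can be improved.*

*Proof. The inequalities (3):* Let $\Lambda<\infty$. In any scenario $\alpha_t(Z_t)=0$. Writing $a_t$ for the conditional essential infimum of $Z_t$ given $\mathcal G_t$, we therefore have

$$m\le a_t\le Z_t\le\min(\Lambda a_t,M).$$

It follows that $a_t\le D_{t+1}\le M$. Consequently

$$L_tZ_t\le\Lambda L_{t+1}\le\Lambda m^{1-d}L_{t+d},\qquad L_{t+d}\le M^{d-1}L_{t+1}.\tag{4}$$

Since $W_t$ is $\mathcal G_{t+d}$-measurable, Lemma 2.3 gives

$$\rho_{0,T+d}(\bar W)=\sup\mathbb E\sum_{t\le T}L_{t+d}W_t.$$

The first part of (4) now yields $\rho_{0,T}(W)\le\Lambda m^{1-d}\rho_{0,T+d}(\bar W)$.

Next put $W'_t:=\mathbb E_{t+1}W_t$, so that $\mathbb E[L_{t+1}W_t]=\mathbb E[L_tZ_tW'_t]$. The second part of (4) yields $\rho_{0,T+d}(\bar W)\le M^{d-1}\rho_{0,T}(W')$. By Lemma A.1(iii) and backward induction, $\rho_{0,T}(W')\le\rho_{0,T}(W)$. Letting $T\to\infty$ proves (3).

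If $W$ has budget $c$ then $\varrho_0(\bar W)\le c$ by Remark 2.1. Hence $\Phi_d(c)\le\Lambda m^{1-d}c$.

*The lower bound for $\Phi_d$:* Now allow any $\Lambda$, and suppose that $\Phi:=\Phi_d(c)$ is finite. For an event $A$ of probability $r\in(0,1)$, the representation (9) in the appendix gives

$$m(r):=-\frac{R(-\mathbf 1_A)}r=\inf_{Z\in\mathcal Z}\frac1r\int_0^rq_Z\,du.$$

Thus $m(r)\downarrow m$ as $r\downarrow0$.

Fix $Z\in\mathcal Z$ and $\varepsilon,r\in(0,1)$, and put $\delta:=\varepsilon r^{d-1}$. On $\Omega=(0,1)$ with Lebesgue measure, define the decreasing sets

$$C_k:=(0,\varepsilon r^{k-1}-\delta)\cup(1-\delta,1),\qquad1\le k\le d,$$

and let $\mathcal G_k=\sigma(C_1,\dots,C_{k\wedge d})$. We have $\mathbb P(C_{k+1}\mid\mathcal G_k)=r\mathbf 1_{C_k}$, so

$$\rho_k(-y\mathbf 1_{C_{k+1}})=-y\,r\,m(r)\,\mathbf 1_{C_k},\qquad y\ge0,\quad1\le k<d.$$

Lemma 3.2 with $B=C_d=(1-\delta,1)$ therefore reads

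$$R\big(c\mathbf 1_B-\Phi\,(r\,m(r))^{d-1}\mathbf 1_{C_1}\big)\le0.$$

On this space $R(X)\ge\int_0^1q_Z(u)X(u)\,du$. Dividing by $\delta$, we obtain

$$\frac c\delta\int_{1-\delta}^1q_Z\,du\le\Phi\,m(r)^{d-1}\,\frac1\varepsilon\int_{C_1}q_Z\,du.$$

Let $r\downarrow0$ and then $\varepsilon\downarrow0$. This gives

$$c\operatorname{ess\,sup}Z\le\Phi\,m^{d-1}\operatorname{ess\,inf}Z.$$

The left side is at least $c$, so $m$ and $\operatorname{ess\,inf}Z$ are positive. Since $Z\in\mathcal Z$ was arbitrary, $\Lambda<\infty$ and $\Phi\ge\Lambda m^{1-d}c$.

*Optimality of the constants:* A smaller constant on the right of (3) would contradict the value of $\Phi_d(c)$. For the left, choose decreasing events $C_k\in\mathcal G_k$ with $C_0=\Omega$ and $\mathbb P(C_{k+1}\mid\mathcal G_k)=r\mathbf 1_{C_k}$. Take $W=(\mathbf 1_{C_d},0,0,\dots)$. With $M(r):=R(\mathbf 1_A)/r$ for $\mathbb P(A)=r$, we have

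$$\varrho_0(W)=r^dM(r^d),\qquad\varrho_0(\bar W)=r^dM(r)^d.$$

By (9), $M(r)\uparrow M$ as $r\downarrow0$. The ratio of the two values therefore tends to $M^{1-d}$. ∎

**Remark 3.4.** The average value-at-risk $\mathrm{AVaR}_a$, with $0<a<1$, has dual set $\{Z\le1/a\}$. For the mixture $(1-\lambda)\mathbb E+\lambda\,\mathrm{AVaR}_a$ with $0<\lambda<1$, the theorem gives

$$\Phi_d(c)=\frac{1-\lambda+\lambda/a}{(1-\lambda)^d}\,c,\qquad2\le d<\infty.$$

With $\lambda=1/2$ and $a=0.05$, lengthening the delay from one period to two raises the bound from $c$ to $42c$.

The expectile defined by the loss function $bx^+-x^-$, with $b>1$, has dual set $\{\operatorname{ess\,sup}Z\le b\operatorname{ess\,inf}Z\}$ [4]. For it, $\Phi_d(c)=b^dc$ when $2\le d<\infty$.

### 3.3 Utility-based risk measures

**Assumption 3.5.** The function $\ell:\mathbb R\to\mathbb R$ is convex, non-decreasing and differentiable. It satisfies $\ell(0)=0$ and $\ell(x)>x$ for $x\ne0$, so that $\ell'(0)=1$. Its derivative $\ell'$ is log-concave, with the convention $\log0=-\infty$.

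The associated optimised certainty equivalent [5] and shortfall risk [7] are

$$\mathrm{OCE}_\ell(X):=\inf_\eta\{\eta+\mathbb E\ell(X-\eta)\},\qquad\mathrm{SR}_\ell(X):=\inf\{\eta:\mathbb E\ell(X-\eta)\le0\}.$$

Both are law-invariant convex risk measures. By continuity $\mathbb E\ell(X-\mathrm{SR}_\ell(X))=0$, and so $\mathrm{OCE}_\ell\le\mathrm{SR}_\ell$. Define

$$\Psi(c):=\inf\{x\ge0:\ell(c)+\ell(-x)\le0\},\qquad\inf\emptyset:=\infty.$$

This is the least gain $x$ for which a fair coin toss between losing $c$ and winning $x$ has non-positive shortfall risk.

**Theorem 3.6.** *Let $\ell$ satisfy Assumption 3.5, and suppose that $\mathrm{OCE}_\ell\le R\le\mathrm{SR}_\ell$. Then $\Phi_d(c)=\Psi(c)$ for all $c>0$ and all $2\le d\le\infty$.*

*Proof.* Since $\Phi_d$ is non-decreasing in $d$, it suffices to prove $\Phi_\infty(c)\le\Psi(c)\le\Phi_2(c)$.

*Upper bound:* We first show that

$$\ell(y-h)\ge\ell(-h)+\ell'(-h)\,\ell(y),\qquad y\in\mathbb R,\ h\ge0.\tag{5}$$

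This is a comparison of risk aversion in the sense of Pratt [15]. The two sides agree at $y=0$, and their difference has derivative

$$\ell'(y-h)\,\ell'(0)-\ell'(-h)\,\ell'(y).$$

The pairs $\{y-h,0\}$ and $\{-h,y\}$ have the same sum. For $y\ge0$ the first pair lies between the points of the second, and for $y\le0$ the reverse holds. By log-concavity, the derivative is non-negative for $y\ge0$ and non-positive for $y\le0$. This proves (5).

Suppose that $\Psi:=\Psi(c)$ is finite, so that $\ell(-\Psi)=-\ell(c)$. Let $W$ have budget $c$. We prove by backward induction that

$$\ell(V_t-\Psi)\le\ell(-\Psi)+\mathbb E_t\sum_{s=t}^T\ell(W_s).\tag{6}$$

The right side is non-positive, because $\ell$ is non-decreasing and superadditive on $[0,\infty)$. Since $\ell(x)\ge x$, inequality (6) therefore implies $V_t\le\Psi$.

At $t=T+1$, (6) is an equality. Assume it at $t+1$, and put $Y:=W_t+V_{t+1}$. As $V_{t+1}-\Psi\le0$ and $W_t\ge0$, convexity gives

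$$\ell(Y-\Psi)\le\ell(V_{t+1}-\Psi)+\ell(W_t).$$

Hence $\mathbb E_t\ell(Y-\Psi)$ is at most the right side of (6), and in particular is non-positive. Let $\eta$ be the shortfall risk of the conditional law of $Y$ given $\mathcal G_t$. Then $V_t\le\eta\le\Psi$ and $\mathbb E_t\ell(Y-\eta)=0$. Apply (5) with $y=Y-\eta$ and $h=\Psi-\eta$, and take conditional expectations:

$$\ell(V_t-\Psi)\le\ell(\eta-\Psi)\le\mathbb E_t\ell(Y-\Psi).$$

This proves (6), and so $V_0\le\Psi$.

*Lower bound:* Suppose that $\Phi:=\Phi_2(c)$ is finite. Apply Lemma 3.2 with $\mathcal G_1$ trivial and $\mathbb P(B)=p\in(0,1)$. Since $R\ge\mathrm{OCE}_\ell$,

$$\mathrm{OCE}_\ell(c\mathbf 1_B)+\mathrm{OCE}_\ell(-\Phi\mathbf 1_B)\le0.\tag{7}$$

Fix $y\in\mathbb R$. The convex function $\eta\mapsto\eta+\mathbb E\ell(y\mathbf 1_B-\eta)$ has non-positive derivative at $\min(0,y)$ and non-negative derivative at $\max(0,y)$. It therefore has a minimiser $\eta_p$ between these points. Comparison with $\eta=0$ gives

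$$\mathrm{OCE}_\ell(y\mathbf 1_B)=(1-p)\big[\eta_p+\ell(-\eta_p)\big]+p\big[\eta_p+\ell(y-\eta_p)\big]\le p\,\ell(y).$$

The first bracket is non-negative and the second is bounded, so the first tends to zero with $p$. By Assumption 3.5 this forces $\eta_p\to0$. Dropping the first bracket now shows that $\mathrm{OCE}_\ell(y\mathbf 1_B)/p\to\ell(y)$.

Divide (7) by $p$ and let $p\downarrow0$. We obtain $\ell(c)+\ell(-\Phi)\le0$, and hence $\Phi\ge\Psi(c)$. ∎

**Remark 3.7.** Under Assumption 3.5 the bound is infinite exactly when the coin toss is refused however large the gain. This is the type of behaviour highlighted by Rabin [16]. Some restriction on $\ell$ is necessary: for the expectile of Remark 3.4 the coin toss gives $bc$, whereas $\Phi_d(c)=b^dc$.

**Remark 3.8.** The monotone mean–variance criterion [12] is $\mathrm{OCE}_\ell$ for $\ell(x)=\big(((1+\theta x)^+)^2-1\big)/(2\theta)$, where $\theta>0$. For $2\le d\le\infty$ we obtain

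$$\Phi_d(c)=\frac{1-\sqrt{2-(1+\theta c)^2}}\theta\qquad\text{if }\theta c\le\sqrt2-1,$$

and $\Phi_d(c)=\infty$ otherwise. At the critical budget the bound jumps from $1/\theta$ to infinity.

## 4 Example: Entropic risk

Let $R(X)=\theta^{-1}\log\mathbb Ee^{\theta X}$, with $\theta>0$. This is the shortfall risk of $\ell(x)=(e^{\theta x}-1)/\theta$. For $2\le d\le\infty$, Theorem 3.6 gives

$$\Phi_d(c)=\begin{cases}-\theta^{-1}\log(2-e^{\theta c}),&\theta c<\log2,\\ \infty,&\theta c\ge\log2.\end{cases}$$

The finite-horizon problem can also be solved exactly. The extremal streams consist of one loss, reported two periods late. Given hazard rates $p_t\in[0,1]$, let $\tau$ satisfy $\mathbb P(\tau=t)=p_t\,\mathbb P(\tau\ge t)$ for $t\ge0$, and put

$$W_t=c\mathbf 1_{\{\tau=t\}},\qquad\mathcal G_t=\sigma\big(\{\tau=s\}:s\le t-2\big).\tag{8}$$

**Proposition 4.1.** *Let $K:=e^{\theta c}-1$, and define $b_0:=0$ and*

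$$1+b_{n+1}:=\max_{0\le p\le1}(1+Kp)\big(1+b_n(1-p)\big).$$

*Then $\Phi_{d,T}(c)=\theta^{-1}\log(1+b_{T+1})$ for all $2\le d\le\infty$. As $T\to\infty$,*

$$\theta\,\Phi_{d,T}(c)=\begin{cases}\frac12\log T+O(1),&\theta c=\log2,\\[4pt] T\log\dfrac{(1+K)^2}{4K}+O(1),&\theta c>\log2.\end{cases}$$

*Proof.* Let $y,z\ge0$ with $s:=y+z\le1$. Write $(y,z)=s(p,1-p)$. Expanding the product and using $s^2\le s$ gives

$$(1+Ky)(1+b_nz)\le1+b_{n+1}(y+z).$$

For a stream with budget $c$, put

$$y_t:=c^{-1}\mathbb E_{t+1}W_t,\qquad z_t:=c^{-1}\mathbb E_t\sum_{s=t}^TW_s.$$

Then $y_t+z_{t+1}\le1$ and $\mathbb E_t[y_t+z_{t+1}]=z_t$. By convexity, $e^{\theta W_t}\le1+KW_t/c$. Backward induction now gives

$$e^{\theta V_t}=\mathbb E_t\big[e^{\theta W_t}e^{\theta V_{t+1}}\big]\le\mathbb E_t\big[(1+Ky_t)(1+b_{T-t}z_{t+1})\big]\le1+b_{T-t+1}z_t.$$

As $z_0\le1$, this proves the upper bound.

For the lower bound, take (8) with $p_t$ the maximiser in the definition of $b_{T-t+1}$. Then $p_T=1$, so $z_0=1$ and $(y_t,z_{t+1})=\mathbf 1_{\{\tau\ge t\}}(p_t,1-p_t)$. Every inequality above is then an equality.

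Finally let $K\ge1$. For $n\ge1$ we have $b_n\ge b_1=K$, so the maximiser is $p=\frac12(1+1/b_n-1/K)\in(0,1)$. Substituting it gives

$$b_{n+1}=\frac{(1+K)^2}{4K}\,b_n+\frac{K-1}2+\frac K{4b_n}.$$

If $K=1$ this yields $b_n^2\sim n/2$. If $K>1$ the leading coefficient exceeds one and the remaining terms are positive and bounded, so $b_n$ grows geometrically with that ratio. ∎

## 5 Example: Entropic and average value-at-risk

The entropic value-at-risk [1] with radius $H>0$ is the coherent risk measure with dual set $\{Z:\mathbb E[Z\log Z]\le H\}$. Theorem 2.5 shows that $\Phi_{\infty,T}$ grows linearly. Here we find the exact rate, and show that a delay of two periods attains it. Put

$$I(\gamma):=\log4+(1-\gamma)\log(1-\gamma)-(2-\gamma)\log(2-\gamma).$$

On $[0,1]$ this function increases strictly from $0$ to $\log4$.

**Proposition 5.1.** *Let $R$ be the entropic value-at-risk with radius $H$, and let $2\le d\le\infty$. If $H=I(\gamma)<\log4$, then $\Phi_{d,T}(c)=\gamma cT+O(1)$ as $T\to\infty$. If $H\ge\log4$, then $\Phi_{d,T}(c)=(T+1)c$ for every $T$.*

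*Proof.* By homogeneity we may take $c=1$. If $H\ge\log4$, put $\gamma=1$.

*Lower bound:* Use (8) with constant hazard rate $p=\gamma/2$. On the atom $\{\tau\ge t-1\}$ of $\mathcal G_t$, let $Z_t$ be constant on each of the events

$$\{\tau=t-1\},\qquad\{\tau=t\},\qquad\{\tau>t\},$$

and let it reweight them to have conditional probabilities $0$, $\gamma$ and $1-\gamma$. Elsewhere let $Z_t=1$. For $t\ge1$ the conditional entropy on the atom is

$$\gamma\log\frac\gamma{p(1-p)}+(1-\gamma)\log\frac{1-\gamma}{(1-p)^2}=I(\gamma)\le H,$$

and for $t=0$ it is smaller. So $(Z_t)$ is a scenario with zero penalty. The variable $L_t$ has mean one and vanishes off $\{\tau\ge t-1\}$, whence $\mathbb E[L_tZ_tW_t]=\gamma$. Lemma 2.3 gives $\rho_{0,T}(W)\ge\gamma(T+1)$.

*Upper bound:* The bound $T+1$ always holds, so let $\gamma<1$. For every $\theta>0$, the entropy inequality gives

$$R(X)\le\theta^{-1}\big(\log\mathbb Ee^{\theta X}+H\big).$$

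Choose $e^\theta=(2-\gamma)/(1-\gamma)>2$. By Proposition 4.1,

$$\Phi_{d,T}(1)\le\frac T\theta\Big(\log\frac{(2-\gamma)^2}{4(1-\gamma)}+I(\gamma)\Big)+O(1).$$

The bracket equals $\gamma\theta$, which completes the proof. ∎

**Corollary 5.2.** *Let $R=\mathrm{AVaR}_a$ with $0<a<1$, and let $2\le d\le\infty$. Then $\Phi_{d,T}(c)=(T+1)c$ for every $T$ if and only if $a\le1/4$.*

*Proof.* For $\gamma=1$ the scenario above satisfies $Z_t\le4$, so it has zero penalty under $\mathrm{AVaR}_a$ when $a\le1/4$. This is the coin-tossing example of Section 1.1. If $a>1/4$, then $\mathrm{AVaR}_a$ is dominated by the entropic value-at-risk with radius $\log(1/a)<\log4$. The growth rate for the latter is less than $c$ per period. ∎

## Appendix A: Properties of conditional risk mappings

We use two standard facts about a law-invariant convex risk measure on an atomless standard space; see [7, Section 4.5] and [10]. First,

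$$R(X)=\sup_Z\Big\{\int_0^1q_Zq_X\,du-\alpha(Z)\Big\},\tag{9}$$

where the supremum is over densities. Second, $R$ is non-decreasing in the convex order. In particular $R\ge\mathbb E$ and $\alpha(1)=0$.

Choose a countable dense subset $\{(\varphi_k,a_k)\}$ of

$$\{(q_Z,\alpha(Z)):\alpha(Z)<\infty\}\subset L^1(0,1)\times\mathbb R.$$

The supremum in (9) may be restricted to this subset, so $\rho_t(X)$ is $\mathcal G_t$-measurable. So is $\alpha_t(Z)$, since $\alpha$ is lower semicontinuous as a function of $q_Z\in L^1(0,1)$. Each $\rho_t$ inherits normalisation, monotonicity and conditional translation invariance from $R$. It is therefore a conditional risk mapping in the sense of [13], and is 1-Lipschitz in the supremum norm.

**Lemma A.1.** *Let $X$ be bounded.*

*(i) If $Z\ge0$ and $\mathbb E_tZ=1$, then $\rho_t(X)\ge\mathbb E_t[ZX]-\alpha_t(Z)$.*

*(ii) Suppose that there is a uniform random variable $U$ independent of $\mathcal G_t\vee\sigma(X)$. Then for each $\varepsilon>0$ there is such a $Z$ with $\alpha_t(Z)$ bounded and $\rho_t(X)\le\mathbb E_t[ZX]-\alpha_t(Z)+\varepsilon$.*

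*(iii) $\rho_t(\mathbb E_{t+1}X)\le\rho_t(X)$.*

*Proof.* (i) Apply (9) and the Hardy–Littlewood inequality under the conditional law of $(X,Z)$ given $\mathcal G_t$.

(ii) Let $F$ and $q$ be the conditional distribution and quantile functions of $X$. Let $k$ be the least index with $\int_0^1\varphi_kq\,du-a_k\ge\rho_t(X)-\varepsilon$. This index is $\mathcal G_t$-measurable, and $0\le a_k\le2\|X\|_\infty+\varepsilon$. The distributional transform

$$\tilde U:=(1-U)F(X-)+UF(X)$$

is conditionally uniform and satisfies $X=q(\tilde U)$ [17]. Take $Z:=\varphi_k(\tilde U)$. Then $\alpha_t(Z)=a_k$ and $\mathbb E_t[ZX]=\int_0^1\varphi_kq\,du$.

(iii) By the conditional Jensen inequality, the conditional law of $\mathbb E_{t+1}X$ given $\mathcal G_t$ is almost surely below that of $X$ in the convex order. ∎

## References

[1] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.* 155 (2012).

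[2] A. Balsubramani. Information on trajectories: martingales and random times. arXiv:2608.20337 (2026).

[3] M. Beiglböck, S. M. Pesenti and M. Sylvestre. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392 (2026).

[4] F. Bellini, B. Klar, A. Müller and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance Math. Econom.* 54 (2014).

[5] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* 17 (2007).

[6] Ö. Çavuş and A. Ruszczyński. Risk-averse control of undiscounted transient Markov models. *SIAM J. Control Optim.* 52 (2014).

[7] H. Föllmer and A. Schied. *Stochastic Finance: An Introduction in Discrete Time*, 4th edition. De Gruyter, 2016.

[8] L. P. Hansen and T. J. Sargent. Recursive robust estimation and control without commitment. *J. Econom. Theory* 136 (2007).

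[9] D. A. Iancu, M. Petrik and D. Subramanian. Tight approximations of dynamic risk measures. *Math. Oper. Res.* 40 (2015).

[10] E. Jouini, W. Schachermayer and N. Touzi. Law invariant risk measures have the Fatou property. *Adv. Math. Econ.* 9 (2006).

[11] R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4 (1959).

[12] F. Maccheroni, M. Marinacci, A. Rustichini and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Math. Finance* 19 (2009).

[13] R. Martyr, J. Moriarty and M. Perninge. Discrete-time risk-aware optimal switching with non-adapted costs. arXiv:1910.04047 (2019).

[14] A. Nikeghbali and M. Yor. Doob's maximal identity, multiplicative decompositions and enlargements of filtrations. *Illinois J. Math.* 50 (2006).

[15] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica* 32 (1964).

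[16] M. Rabin. Risk aversion and expected-utility theory: a calibration theorem. *Econometrica* 68 (2000).

[17] L. Rüschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139 (2009).

[18] A. Ruszczyński. Risk-averse dynamic programming for Markov decision processes. *Math. Program.* 125 (2010).

[19] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82 (1956).

[20] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

[21] L. Xin and A. Shapiro. Bounds for nested law invariant coherent risk measures. *Oper. Res. Lett.* 40 (2012).
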